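# A Sharp Cube-Root Bound for the Final Phase of the Coleman–Hulbert Algorithm for Convex Quadratic Programs with Simple Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Coleman and Hulbert solve strictly convex quadratic programs with simple bounds by minimizing a piecewise quadratic dual function, using a regularized Newton direction and an exact line search. We ask how many iterations remain once the active set has been identified. Assume strict complementarity and a starting point in an explicit level set on which identification holds. We show that reducing the objective error by a factor $\varepsilon$ then takes $O(\kappa^{1/3}+\log\log(1/\varepsilon))$ iterations. Here $\kappa$ is the condition number, and the constant depends on the dimension and on the suitably scaled parameters of the algorithm. The exponent $1/3$ is attained with two variables. The line search is responsible: if step lengths are capped at one, $\kappa^{1/3}$ is replaced by $\log\kappa$. We also give diagonal two-variable problems with rational data on which the original algorithm, from a whole box of starting points, takes exponentially many iterations in the length of the data. Along the way we prove global convergence without nondegeneracy, and Q-quadratic convergence under strict complementarity.

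**Keywords:** quadratic programming, simple bounds, exact line search, regularized Newton methods, iteration complexity

## 1 Introduction

In this paper, we study the final phase of the algorithm of Coleman and Hulbert [2] for the problem

$$\min\ \tfrac12x^TAx+b^Tx,\qquad -1\le x\le 1, \tag{1}$$

where $A$ is symmetric positive definite of order $n$, with spectral condition number $\kappa$. The algorithm minimizes a piecewise quadratic dual function. Each iteration computes a Newton direction, regularized by a diagonal matrix that grows with the residual, and searches along it exactly.

Coleman and Hulbert proved global and superlinear convergence under a nondegeneracy assumption. They traced their slow runs to iterates at which the multiplier of an active bound had come close to zero. Suppose that this danger has passed: the iterates lie in a level set on which every such multiplier is near its final value and every free variable is inside its bounds. An active set method would now finish with one linear solve. *How many iterations does this algorithm need?*

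Earlier work bearing on the question is of two kinds. The first concerns related methods for constrained and piecewise linear problems. Quadratic convergence under nondegeneracy assumptions is known for the $\ell_1$ and reflective methods of Coleman and Li [3, 4] and for the exterior method of Coleman and Liu [5]. Heinkenschloss, Ulbrich and Ulbrich [8] obtain it without strict complementarity for a modified affine scaling method. These results are asymptotic and do not count the iterations that precede fast convergence. We know of no earlier iteration bound, upper or lower, for the algorithm of [2].

The second kind concerns smooth minimization. Mishchenko [9] and Doikov [6] regularize Newton's method by a power of the gradient norm and take unit steps. The largest Hessian eigenvalue does not appear in the leading terms of their bounds. Shea and Schmidt [10] and Hanzely, Abdukhakimov and Takáč [7] give guarantees and favorable experiments for line searches along the unregularized Newton direction. One might expect regularization and exact search to combine harmlessly, since from any given point the search does at least as well as the unit step.

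We show that the combination can be very costly. Assume strict complementarity, a start in the level set $\mathcal L$ of Section 1.2, and bounds on $n$ and on the scaled parameter $N$ of Section 4.

- The algorithm reduces the objective error by a factor $\varepsilon$ in $O(\kappa^{1/3}+\log\log(1/\varepsilon))$ iterations (Theorem 4.6).
- On some two-variable problems it needs $\Omega(\kappa^{1/3})$ iterations just to halve the error (Theorem 5.4).
- With the same directions and step lengths capped at one, $O(\log\kappa+\log\log(1/\varepsilon))$ iterations suffice (Theorem 4.6).

The problems attaining the exponent $1/3$ come from an intermediate value argument. We also give explicit rational problems that take $\Omega(\kappa^{1/5})$ iterations from a whole box of starting points (Theorem 5.5). Hence the iteration count is not polynomial in the bit length of the problem and starting point. Exact search similarly slows the gradient-regularized Newton method on quadratics, from suitable starts (Corollary 5.3). Our estimates also give Q-quadratic convergence under strict complementarity, which was left open in [2].

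The remainder of this section recalls the dual problem and fixes notation. Section 2 states the algorithm and its capped version, and Section 3 shows that both always converge. Section 4 contains the upper bounds and Section 5 the lower bounds. Section 6 describes what remains open.

### 1.1 The dual problem

Put $H=A^{-1}$ and $\|d\|_H^2=d^THd$, and let $\mu$ be the smallest eigenvalue of $H$. The algorithm minimizes

$$f(y)=\tfrac12y^THy+y^THb+\|y\|_1 . \tag{2}$$

With each $y$ we associate $x=-H(y+b)$. The minimizer $y^*$ is characterized by $|x_i^*|\le1$ and $|y_i^*|=x_i^*y_i^*$ for all $i$, and $x^*$ solves (1). With $e=y-y^*$, we have $x-x^*=-He$ and

$$\delta(y):=f(y)-f(y^*)=\tfrac12\|e\|_H^2+\sum_i\bigl(|y_i|-x_i^*y_i\bigr). \tag{3}$$

Every term of the sum is nonnegative. If $y$ has no zero component, we write $\sigma=\operatorname{sign}(y)$ and $z=\nabla f(y)=\sigma-x$.

### 1.2 Notation and the identification region

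A superscript $k$ is an iteration number, and a superscript $+$ refers to the next iterate. Let $P=\{i: y_i^*\ne0\}$, let $Z$ be its complement, and put $g_i=1-|x_i^*|$ for $i\in Z$. *Strict complementarity* means that all these $g_i$ are positive. When it holds, define

$$\Delta=\min\Bigl\{\min_{i\in P}\frac{(y_i^*)^2}{A_{ii}},\ \min_{i\in Z}\frac{g_i^2}{H_{ii}}\Bigr\},\qquad \mathcal L=\{y:\delta(y)\le\Delta/32\}.$$

Thus $\sqrt\Delta$ is the $H$-distance from $y^*$ to the nearest point at which a nonzero multiplier vanishes or a free variable reaches a bound. For any vector $d$, the Cauchy–Schwarz inequality gives

$$|d_i|\le|y_i^*|\frac{\|d\|_H}{\sqrt\Delta}\quad(i\in P),\qquad |(Hd)_i|\le g_i\frac{\|d\|_H}{\sqrt\Delta}\quad(i\in Z). \tag{4}$$

In $\mathcal L$ we have $\|e\|_H\le\sqrt\Delta/4$. Therefore the following hold in $\mathcal L$, the statements about $z$ applying where it is defined:

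$$\tfrac34\le y_i/y_i^*\le\tfrac54,\qquad z_i=(He)_i\qquad(i\in P), \tag{5}$$

$$|x_i|<1,\qquad \tfrac34g_i\le\sigma_iz_i\le\min\bigl\{2,\tfrac54(1-\sigma_ix_i^*)\bigr\}\qquad(i\in Z). \tag{6}$$

## 2 The algorithm

The parameters are $c_1,c_2\in(0,1)$ and $\rho>0$. At a nonoptimal $y$ with no zero component, compute

$$\eta=\rho\sum_i|y_iz_i|+\sum_i\max(|x_i|-1,0),\qquad \theta=\frac{c_1\eta}{0.99+\eta},$$

$$r_i=\theta+(1-\theta)|z_i|,\qquad D=\operatorname{diag}(r_i/|y_i|),\qquad s=-(H+D)^{-1}z. \tag{7}$$

Row by row, the last equation reads

$$(z+Hs)_i=-r_is_i/|y_i|. \tag{8}$$

The *breakpoints* are the positive numbers among $\beta_i=-y_i/s_i$. In the *exact version*, which is the algorithm of [2], let $\hat\alpha$ minimize $f(y+ts)$ over $t\ge0$. In the *capped version*, let $\hat\alpha$ minimize it over $0\le t\le1$.

If $\hat\alpha$ is not a breakpoint, set $\alpha=\hat\alpha$ and $\tau=1$. Otherwise let $\beta'$ be the largest smaller breakpoint, or zero if there is none, and step back to

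$$\alpha=\beta'+\tau(\hat\alpha-\beta'),\qquad\tau=\max(c_2,\,1-\theta/c_1).$$

The new iterate $y^+=y+\alpha s$ again has no zero component. We work in exact arithmetic, with no stopping tolerance.

Coleman and Hulbert suggest taking $1/\rho$ to be the value of $\sum_i|y_iz_i|$ at $y=-(A\operatorname{sign}(-b)+b)$. We call this the *default* $\rho$; it is defined when that value is nonzero.

Two details of their report need interpretation. It prints $\min$ in the formula for $\tau$, but its superlinear convergence proof needs $\tau\to1$, so we read $\max$. Our slow runs meet no breakpoint and are unaffected by this choice. The report also starts at "the origin," written $y^0=0$, from which the method cannot move. We take the *standard start* to be $x=0$, that is, $y^0=-b$.

Let $m=-z^Ts=s^T(H+D)s$, and let $\beta$ be the smallest breakpoint, or $\infty$ if there is none.

**Lemma 2.1** *In both versions:*

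*(a) $\delta(y+ts)\le\delta-tm+\frac12t^2m$ for $0\le t\le\beta$, and $\hat\alpha\ge\min(1,\beta)$;*

*(b) $\tau\hat\alpha\le\alpha\le\hat\alpha$, and $\delta^+\le(1-\tau)\delta+\tau\,\delta(y+ts)$ for $0\le t\le1$;*

*(c) $\|y^+-y\|_H^2\le2(\delta-\delta^+)$;*

*(d) every breakpoint satisfies $\beta_i(z+Hs)_i=\sigma_ir_i$.*

**Proof:** On $[0,\beta]$ we have $\delta(y+ts)=\delta-tm+\frac12t^2\|s\|_H^2$, and $\|s\|_H^2\le m$. This gives (a). The function $t\mapsto\delta(y+ts)$ decreases on $[0,\hat\alpha]$ and is strongly convex with modulus $\|s\|_H^2$, which gives (b) and (c). Part (d) follows from (8). ∎

## 3 Global Convergence

We first show that every run converges, and so enters $\mathcal L$ under strict complementarity. The argument is that of [2, Section 3], with a lower bound on $\theta$ replacing the nondegeneracy assumption.

**Theorem 3.1** *For every problem (1) and every $y^0$ with no zero component, both versions converge to $y^*$.*

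**Proof:** The iterates are bounded. Suppose that $\delta^k\not\to0$. Since $y_iz_i=|y_i|-x_iy_i$, the quantity $\eta$ extends to a continuous function of $y$ that vanishes only at $y^*$. Hence $\theta$ is bounded away from zero.

Since $m\le z^TAz$, the directions are bounded, and Lemma 2.1(d) bounds $\beta$ away from zero. Parts (a) and (b) then give $m\to0$. So $s\to0$, and $y_iz_i\to0$ by (8).

Every limit point therefore satisfies $y_i=0$ or $x_i=\operatorname{sign}(y_i)$ for each $i$. There are finitely many such points, because the principal submatrices of $H$ are nonsingular. The steps tend to zero by Lemma 2.1(c), so the iterates converge to a single point $\bar y\ne y^*$. Thus $|\bar x_j|>1$ and $\bar y_j=0$ for some $j$.

By (8), $s_j$ eventually has the sign of $\bar x_j$. So $y_j$ tends to zero monotonically, with $\sigma_j=-\operatorname{sign}(\bar x_j)$, and $\beta_j$ is eventually never crossed.

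Put $\zeta_i=|(z+Hs)_i|$. Then $\zeta_j\to1+|\bar x_j|>2$, and every breakpoint satisfies

$$\beta_i=\frac{r_i}{\zeta_i}=1-\theta+\frac{\theta+o(1)}{\zeta_i}.$$

For large $k$, it follows that $\beta_j<1$ and that $0<\beta_i\le\beta_j$ implies $\zeta_i>2$. Since $s^TDs=\sum_i\zeta_i|s_i|$, the right derivative of $f(y+ts)$ at $\beta_j$ is

$$-m+\beta_j\|s\|_H^2+2\sum_{0<\beta_i\le\beta_j}|s_i|\ \le\sum_{0<\beta_i\le\beta_j}(2-\zeta_i)|s_i|\ <0 .$$

Hence $\hat\alpha>\beta_j$ in both versions. Stepping back stops beyond the preceding breakpoint, so $\alpha>\beta_j$. This is a contradiction. ∎

## 4 The Onset of Superlinear Convergence

In this section we assume strict complementarity and $y^0\in\mathcal L$, so all iterates lie in $\mathcal L$. Statements apply to both versions unless we say otherwise. Let $g=\min_{i\in Z}g_i$, with $g=\infty$ if $Z$ is empty, and put

$$N=\rho\,\bigl(\|y^*\|_1+\Delta/g\bigr).$$

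This measures $\rho$ against the size of the points of $\mathcal L$. The constants $c$, $C$, $C_0$ and those implied by $\lesssim$ depend only on $n$, $c_2$ and an upper bound for $N$.

We follow a scaled error $\xi$ and a residual $w$, and compare $w$ with a fixed threshold $\nu$:

$$\xi=\frac{\kappa\delta}{\Delta},\qquad w=\max_{i\in P}|z_i|,\qquad \nu=\sqrt{\mu\Delta}+\rho\Delta .$$

Here $w=0$ if $P$ is empty. Since $\mu\le H_{ii}\le\kappa\mu$, we have

$$\nu\le(1+N)g,\qquad w\le\sqrt{2\kappa\mu\delta}\le\sqrt{2\xi}\,\nu. \tag{9}$$

First we show that breakpoints cannot obstruct the search in $\mathcal L$.

**Lemma 4.1** *We have $\alpha\ge c_2/4$, $m\le5\delta$, and $\delta^+\le\delta-c_2m/5$.*

**Proof:** We claim that $\beta\ge1/4$. Suppose $\beta=\beta_i\le1$. Then $y+\beta s\in\mathcal L$, so $i\in Z$ by (5), and $|\beta(Hs)_i|\le g_i/2$ by (4). Lemma 2.1(d) gives

$$\beta|z_i|\ge r_i-g_i/2\ge\min(1,|z_i|)-g_i/2 .$$

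If $|z_i|\le1$, then $g_i\le\frac43|z_i|$ yields $\beta\ge1/3$. Otherwise $|z_i|\le2$ and $g_i\le1$ yield $\beta\ge1/4$.

Hence $0\le\delta(y+s/4)\le\delta-m/5$, and Lemma 2.1 gives the three assertions. ∎

The next lemma shows that a large residual is the only obstacle to progress.

**Lemma 4.2** *We have*

*(a) $\theta\le\theta/c_1\le2\eta\lesssim w+\rho\delta$;*

*(b) $E:=\sum_ie_i^2/|y_i|\lesssim\delta/\nu$;*

*(c) $m\gtrsim\delta/(1+w/\nu)$;*

*(d) $|(z+Hs)_i|\le C_0\sqrt{m/\Delta}\,(w+\nu)$ for $i\in P$.*

**Proof:** By (3) and (6), $\sum_Z|y_iz_i|\le\frac54\delta$. Only indices in $P$ can have $|x_i|>1$, and $|x_i|-1\le|z_i|$. Thus $\eta\le(n+\frac54N)w+\frac54\rho\delta$, which proves (a).

For $i\in P$ we have

$$\frac{|e_i|}{|y_i|}\le\frac43\sqrt{2\delta/\Delta},\qquad |e_i|\le\min\Bigl\{\sqrt{2\delta/\mu},\ |y_i^*|\sqrt{2\delta/\Delta}\Bigr\}.$$

So the contribution of $P$ to $E$ is both $\lesssim\delta/\sqrt{\mu\Delta}$ and $\lesssim\delta/(\rho\Delta)$. The contribution of $Z$ is $\sum_Z|y_i|\le\delta/g$. With (9), this proves (b).

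Since $\rho\delta\le\nu$, parts (a) and (b) give

$$e^TDe\le(\theta+w)E+\sum_Z|y_iz_i|\lesssim\delta(1+w/\nu).$$

Convexity gives $z^Te\ge\delta$, and Cauchy–Schwarz gives $m\ge(z^Te)^2/e^T(H+D)e$. As $e^THe\le2\delta$, (c) follows.

Finally, for $i\in P$, equations (8), (4) and (5) give $|(z+Hs)_i|\le\frac43(\theta+w)\sqrt{m/\Delta}$, which proves (d). ∎

Call an iteration *major* if $C_0\sqrt{m/\Delta}>1/2$, and *minor* otherwise. A major iteration lowers $\delta$ by at least $c\Delta$, so a run contains at most $C$ of them.

**Lemma 4.3** *Every iteration satisfies $\xi^+\le\xi-c\min(\xi,\xi^{2/3})$.*

**Proof:** For a major iteration, $\delta-\delta^+\gtrsim\Delta\ge\delta$, which suffices. For a minor one, put $\hat m=\kappa m/\Delta$. Since $|(Hs)_i|\le\sqrt{\kappa\mu m}\le\nu\sqrt{\hat m}$, Lemma 4.2(d) gives $w\le\nu\sqrt{\hat m}+(w+\nu)/2$. Thus $w/\nu\le1+2\sqrt{\hat m}$.

Lemma 4.2(c) now gives $\hat m+\hat m^{3/2}\gtrsim\xi$, so $\hat m\gtrsim\min(\xi,\xi^{2/3})$. Apply Lemma 4.1. ∎

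To treat small $\xi$, consider the error $\hat e=e+s$ after a unit step. It satisfies $(H+D)\hat e=h$, where $h=De+He-z$. By (5) and (6),

$$h_i=r_ie_i/|y_i|\quad(i\in P),\qquad h_i=\sigma_i\theta(1-|z_i|)+(He)_i\quad(i\in Z). \tag{10}$$

Since $(H+D)^{-1}\preceq D^{-1}$, and by inspection of row $i$,

$$\|\hat e\|_H^2\le\sum_i\frac{h_i^2|y_i|}{r_i},\qquad \frac{r_i|\hat e_i|}{|y_i|}\le|h_i|+|(H\hat e)_i| . \tag{11}$$

Note also that $r_i\ge\frac34g_i$ for $i\in Z$.

**Lemma 4.4** *If $\xi\le1$, then $\xi^+\le C\xi^{3/2}$.*

**Proof:** By (9) and Lemma 4.2(a), both $w$ and $\theta/c_1$ are $\lesssim\sqrt\xi\,\nu$. Also $\|\hat e\|_H\le\sqrt{2\delta}+\sqrt{5\delta}<\sqrt\Delta$, and $\delta/\Delta\le\xi$. So for $i\in Z$, equations (4), (9) and (10) show that $|h_i|$ and $|(H\hat e)_i|$ are $\lesssim\sqrt\xi\,g_i$. From (11) we obtain

$$\|\hat e\|_H^2\lesssim\sqrt\xi\,\nu E+\xi\sum_Zg_i|y_i|\lesssim\sqrt\xi\,\delta,\qquad |\hat e_i|\le\gamma|y_i|\quad(i\in Z),$$

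where $\gamma=C\sqrt\xi$.

Take $t=1/(1+\gamma)$. For $i\in Z$, the component $y_i+ts_i=t(\gamma y_i+\hat e_i)$ lies between $0$ and $2\gamma y_i$. The components in $P$ keep their signs, by (4). Hence (3) gives

$$\delta(y+ts)\le\tfrac12(1-t)\|e\|_H^2+\tfrac12\|\hat e\|_H^2+2\gamma\delta\lesssim\sqrt\xi\,\delta .$$

If the search steps back, then $Z$ is nonempty, and $1-\tau\le\theta/c_1\lesssim\sqrt\xi\,g\le\sqrt\xi$. Lemma 2.1(b) completes the proof. ∎

With the cap, a large residual cannot persist. The alternative used here, between a large decrease and a contracting residual, is modeled on the analysis in [9].

**Lemma 4.5** *The capped version reaches $\xi\le1$ within $C\log(2+\xi^0)$ iterations.*

**Proof:** For $i\in P$, we have $z_i^+=(1-\alpha)z_i+\alpha(z+Hs)_i$. Because $\alpha\le1$, a minor iteration gives $w^+\le(1-\alpha)w+\alpha(w+\nu)/2$, that is,

$$w^+-\nu\le(1-\alpha/2)(w-\nu).$$

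The major iterations divide the run into at most $C$ blocks of minor ones. Each block starts with $w\le\sqrt{2\xi^0}\,\nu$, and $\alpha\ge c_2/4$. So all but $C\log(2+\xi^0)$ iterations have $w\le2\nu$. By Lemmas 4.1 and 4.2(c), each such iteration multiplies $\xi$ by at most $1-c$. ∎

We can now count iterations. Recall that $\xi^0\le\kappa/32$.

**Theorem 4.6** *Assume strict complementarity, $y^0\in\mathcal L$, and $0<\varepsilon\le1/20$. Then $\delta^k\le\varepsilon\delta^0$ after at most*

$$C\bigl((\xi^0)^{1/3}+\log\log(1/\varepsilon)\bigr)$$

*iterations of the exact version, and after at most*

$$C\bigl(\log(2+\xi^0)+\log\log(1/\varepsilon)\bigr)$$

*iterations of the capped version. The constant depends only on $n$, $c_2$ and an upper bound for $N$.*

**Proof:** While $\xi\ge1$, Lemma 4.3 and concavity show that $\xi^{1/3}$ drops by at least $c/3$ per iteration. For the capped version we use Lemma 4.5 instead.

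Once $\xi\le1$, put $\pi=C\sqrt\xi$, with $C$ from Lemma 4.4. By Lemma 4.3, boundedly many further iterations give $\pi\le1/2$. From then on $\delta^+\le\pi\delta$ and $\pi^+\le\pi^{3/2}$, which accounts for the last term. ∎

The same identities give the asymptotic order. As observed in [2, Section 4], the issue is how fast $\alpha$ tends to one.

**Theorem 4.7** *Under strict complementarity, both versions converge Q-quadratically from every start with no zero component.*

**Proof:** By Theorem 3.1, $e\to0$. In this proof, constants may depend on the problem. We have $w,\delta,\theta,1-\tau=O(\|e\|)$.

Equations (10) and (11) give $\|\hat e\|^2=O(\|e\|^3)$, and then $|\hat e_i|=O(\|e\|)|y_i|$ for $i\in Z$. The remaining rows give

$$H_{PP}\hat e_P=h_P-D_{PP}\hat e_P-H_{PZ}\hat e_Z=O(\|e\|^2).$$

Thus $\hat e=O(\|e\|^2)$, and $\beta_i=1+O(\|e\|)$ for $i\in Z$. Breakpoints from $P$ eventually exceed $2$. By Lemma 2.1, $\alpha\ge1-O(\|e\|)$.

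For $t\le2$ beyond all the breakpoints from $Z$, equation (3) shows that the derivative of $\delta(y+ts)$ is

$$s^TH(e+ts)+\sum_Z\bigl(|s_i|-x_i^*s_i\bigr)\ \ge\ s^TH\hat e+(t-1)\|s\|_H^2 .$$

Since $s=-e+O(\|e\|^2)$, this is positive at $t=1+K\|e\|$ for a sufficiently large fixed $K$. So $\alpha=1+O(\|e\|)$, and $e^+=\hat e+(\alpha-1)s=O(\|e\|^2)$. ∎

## 5 Slow Problems

The mechanism is related to the two-step zigzag of steepest descent analyzed by Akaike [1], but here the zigzag also determines the metric. Informally, suppose the curvatures are $\kappa$ and $1$. A residual $w$ in the stiff direction contributes about $w^2/\kappa$ to the objective. It also raises the regularization to about $w$, so a step gains only about $1/w$ in the flat direction. The exact search overshoots to collect that gain and regenerates the residual. The two quantities balance at $w=\kappa^{1/3}$.

To make this rigorous, we use one identity repeatedly. Consider a quadratic in $u\in\mathbb R^2$ with Hessian $\operatorname{diag}(a_1,a_2)$ and gradient $z$. Minimize it along a direction $s$ of slope $\lambda=s_2/s_1$. The new gradient is orthogonal to $s$, so

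$$z_1^+=-\lambda z_2^+,\qquad u_2-u_2^+=\frac{\lambda z_1+\lambda^2z_2}{a_1+\lambda^2a_2}. \tag{12}$$

### 5.1 A general zigzag

Let $\phi(u)=\frac12(\kappa u_1^2+u_2^2)$. Fix $p>0$ and $\Gamma\ge1$, and put

$$\omega=\kappa^{1/(2+p)},\qquad v=\kappa|u_1|/\omega,\qquad V=(40\Gamma)^{1/p},$$

$$U=\{u:\ 1/V\le v\le V,\ \ 0.18\le u_2\le0.2\}.$$

A symmetric matrix $B$ is *admissible* at $u$ if its eigenvalues lie between $(v\omega)^p/\Gamma$ and $\Gamma(v\omega)^p$. Let $u^+$ minimize $\phi$ from $u$ along $s=-(\nabla^2\phi+B)^{-1}\nabla\phi(u)$. In this subsection $\kappa$ is sufficiently large, and constants depend only on $p$ and $\Gamma$.

**Lemma 5.1** *If $u\in U$ and $B$ is admissible at $u$, then*

$$0<u_2-u_2^+=O(\omega^{-p}),\qquad V^{-p}\le v^+v^{1+p}\le V^p .$$

**Proof:** Here $z=(\pm v\omega,u_2)$. All entries of $B$ are $O(\omega^p)$, and $B_{22}\ge(v\omega)^p/\Gamma$. By Cramer's rule,

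$$\lambda=\frac{(\kappa+B_{11})u_2-B_{12}z_1}{(1+B_{22})z_1-B_{12}u_2}=(1+o(1))\frac{\kappa u_2}{B_{22}z_1}.$$

So $\lambda=O(\omega)$ and $\lambda z_1>0$, and (12) gives the first assertion. It also gives $v^+=|\lambda|u_2^+/\omega$, whence

$$v^+v^{1+p}=(1+o(1))\,u_2^2\,\frac{(v\omega)^p}{B_{22}}.$$

This lies between $1/(40\Gamma)$ and $40\Gamma$. ∎

A standard nested interval argument now produces an orbit that stays in $U$.

**Lemma 5.2** *Let $B(v_0,u)$ be continuous on $[1/V,V]\times U$ and admissible at $u$. For each $v_0$, iterate with these matrices from $u^0=(v_0\omega/\kappa,\,0.2)$. Then for some $v_0$, we have $u^k\in U$ for all $k\le c\,\omega^p$.*

**Proof:** By Lemma 5.1, we can choose $c$ so that $c\,\omega^p$ steps taken from points of $U$ lower $u_2$ by at most $0.02$. We construct nested closed intervals $I_k$ of values of $v_0$. On $I_k$, the iterates $u^0,\dots,u^k$ lie in $U$ and depend continuously on $v_0$, and $v(u^k)$ has range exactly $[1/V,V]$.

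Take $I_0=[1/V,V]$. Given $I_k$, the function $v(u^{k+1})$ is continuous on it. By Lemma 5.1, it is at least $V$ where $v(u^k)=1/V$, and at most $1/V$ where $v(u^k)=V$. So it maps some closed subinterval $I_{k+1}$ onto $[1/V,V]$. ∎

The cases $p=1/2$ and $p=1$ of the next result use the directions of [9] and [6], with regularization constant one.

**Corollary 5.3** *Let $0<p\le1$ and $B=\|\nabla\phi\|_2^pI$. For large $\kappa$ there is a start with $\|u^0\|_2\le1/2$ and $\phi(u^0)\le1$ from which exact line search needs at least $c\,\kappa^{p/(2+p)}$ iterations to halve $\phi$, while unit steps need $O(\log\kappa)$.*

**Proof:** The matrix $B$ is admissible with $\Gamma=2$. Along the orbit of Lemma 5.2, $\phi\ge0.0162$, while $\phi(u^0)=0.02+o(1)$.

Put $\gamma=\|\nabla\phi\|_2^p$. A unit step multiplies $u_1$ by $\gamma/(\kappa+\gamma)$ and $u_2$ by $\gamma/(1+\gamma)$. The new gradient has norm at most $\gamma\|u\|_2\le\gamma/2$. So the gradient norm at least halves at each step until it is at most one. The following step at least halves both components of $u$. ∎

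### 5.2 The exponent 1/3 is attained

We apply Lemma 5.2 to a family of problems, which lets us keep the standard start.

**Theorem 5.4** *Fix $c_1,c_2\in(0,1)$. In each setting below there is $c>0$ with the following property. For every sufficiently large $\kappa$, some two-variable problem with real data and condition number $\kappa$ makes the exact version, from the standard start, satisfy $\delta^k>\delta^0/2$ for all $k\le c\,\kappa^{1/3}$.*

*(a) The parameter $\rho>0$ is fixed arbitrarily. The problem has $x^*=y^*=(1,1)$, $y^0\in\mathcal L$ and $N=2\rho$.*

*(b) The parameter $\rho$ has its default value. Here $y^0$ is not required to lie in $\mathcal L$.*

**Proof:** Take $p=1$ and write $\mathbf 1=(1,1)$. Let $\hat y=(1,1)$ in case (a) and $\hat y=(1,-0.1)$ in case (b).

For $v_0\in[1/V,V]$, there are a unique $\mu>0$ and a unique rotation $Q$ with

$$\mathbf 1=\mu\,Q\,(v_0\omega,\ 0.2)^T .$$

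They depend continuously on $v_0$. As $\kappa\to\infty$, the columns of $Q$ tend uniformly to $(1,1)/\sqrt2$ and $(-1,1)/\sqrt2$. Set

$$H=\mu\,Q\operatorname{diag}(\kappa,1)Q^T,\qquad A=H^{-1},\qquad b=-\hat y-A\mathbf 1,$$

and use coordinates $y=\hat y+Qu$. On the nonnegative orthant, $f=\mu\phi(u)+\text{constant}$. The standard start corresponds to $u^0=(v_0\omega/\kappa,0.2)$.

For large $\kappa$ and $u\in U$, the point $y$ and its gradient $z=\mu Q\nabla\phi(u)$ satisfy

$$\tfrac1{50}\le y_i\le2,\qquad \tfrac12\mu v\omega\le|z_i|\le\mu v\omega\qquad(i=1,2).$$

In particular $\operatorname{sign}(-b)=\mathbf 1$. In case (b) the default $\rho$ is therefore evaluated at $\hat y$, where the gradient is $(0,-2)$, and so $\rho=5$.

In both cases

$$(1-c_1)|z_i|\le r_i\le\theta+|z_i|,\qquad \theta\le2(2\rho+1)\|z\|_1 .$$

Hence $B=Q^TDQ/\mu$ is admissible with a constant $\Gamma$ that depends only on $c_1$ and $\rho$, and not on $V$. It is continuous in $(v_0,u)$, and in the coordinates $u$ the direction (7) is the one used in Section 5.1.

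By Lemma 5.1, $u^+-u=o(1)$, so $u^+$ corresponds to a point of the open positive orthant. This point is a local, hence global, minimizer of $f$ on the search line. It is therefore the next iterate, and Lemma 5.2 supplies a problem with $u^k\in U$ for $k\le c\,\kappa^{1/3}$.

The point $u=(0,0.15)$ also corresponds to a point of the positive orthant. Thus

$$\delta^k\ge\mu(0.0162-0.01125)>\mu(0.0038+o(1))\ge\delta^0-\delta^k,$$

which gives $\delta^k>\delta^0/2$.

In case (a), $y^*=\hat y$ and $\Delta\ge\mu$, because $A_{ii}\le1/\mu$. Since $\delta^0=\mu(0.02+o(1))$, the start lies in $\mathcal L$. ∎

Part (a) shows that the exponent in Theorem 4.6 cannot be lowered. By (5), no multiplier in those runs falls below three quarters of its optimal value.

### 5.3 Rational data and a box of starting points

When the infeasibility is large, $\theta$ is nearly constant. The zigzag then needs no tuning.

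**Theorem 5.5** *Fix $c_1,c_2\in(0,1)$. For a sufficiently large integer $M$, let*

$$A=\operatorname{diag}(M^{-4},M),\qquad b=(-1-M^{-4},\ 1-M),$$

*so that $\kappa=M^5$, and use the default $\rho$. Then $N=1$, and $\mathcal L$ contains the box*

$$M^{-3}\le y_1-1\le2M^{-3},\qquad \tfrac1{50}\le y_2\le\tfrac1{40}.$$

*From every start in this box, the exact version has $\delta^k>\delta^0/2$ for all $k\le cM$, where $c>0$ depends only on $c_1$. The capped version reaches $\delta^k\le\varepsilon\delta^0$ in $O(\log M+\log\log(1/\varepsilon))$ iterations for $\varepsilon\le1/20$.*

**Proof:** We have $y^*=(1,0)$, $x^*=(1,1-1/M)$ and $\Delta=g=1/M$. The default $\rho$ is evaluated at $(1,-1)$ and equals $1/2$, so $N=1$. For $y>0$,

$$z_1=M^4(y_1-1),\qquad z_2=\frac{1+y_2}{M},\qquad \delta=\frac{z_1^2}{2M^4}+\frac{y_2+y_2^2/2}{M}.$$

Hence the box lies in $\mathcal L$, and Theorem 4.6 gives the claim for the capped version.

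Now put $v=|z_1|/M$ and $V=250/c_1$. Suppose that $1/V\le v\le V$ and $1/100\le y_2\le1/40$. Since $\eta\ge|z_1|-2$, we have $\theta=c_1(1+O(1/M))$. Consequently $D_{11}=O(M)$ and $H_{22}+D_{22}=(c_1/y_2)(1+O(1/M))$. The slope of the direction satisfies $\lambda z_1>0$ and

$$|\lambda|=\frac{z_2(M^4+D_{11})}{|z_1|(H_{22}+D_{22})}=\frac{M^2y_2(1+y_2)}{c_1v}\bigl(1+O(1/M)\bigr).$$

Equation (12) gives

$$0<y_2-y_2^+=O(1/M),\qquad v^+v=\frac{y_2(1+y_2)^2}{c_1}\bigl(1+O(1/M)\bigr). \tag{13}$$

This point is in the open positive orthant, so it is the next iterate.

Write $v_k$ for the value of $v$ at $y^k$. For a start in the box, (13) puts both $v_0$ and $v_1$ in $[2/V,V/2]$. As long as our supposition holds, dividing consecutive instances of (13) gives $v_{k+2}/v_k=1+O(1/M)$.

Choose $c$ small enough. By induction, for $k\le cM$ the value $v_k$ stays within a factor two of $v_0$ or $v_1$, and $y_2^k\ge0.9\,y_2^0$. Therefore $\delta^k\ge0.9\,y_2^0/M>\delta^0/2$. ∎

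The data and the corners of the box have $O(\log M)$ bits. So the number of iterations needed to halve the error can be exponential in the length of $(A,b,y^0)$.

The effect also survives averaging over the start. By (3), $\mathcal L$ lies in the rectangle $|y_1-1|\le M^{-5/2}/4$, $|y_2|\le1/32$. The box thus occupies a fraction at least $0.16\,M^{-1/2}$ of $\mathcal L$. From a uniformly random start in $\mathcal L$, the expected number of exact iterations needed to halve the error is $\Omega(M^{1/2})$.

## 6 Conclusions

Under strict complementarity, and with $n$ and $N$ bounded, the Coleman–Hulbert algorithm spends $\Theta(\kappa^{1/3})$ iterations in the worst case between entering $\mathcal L$ and the onset of superlinear convergence. Steps longer than one regenerate the residual on which the regularization depends. Forbidding them costs no extra work, preserves global and quadratic convergence, and reduces this phase to $O(\log\kappa)$ iterations.

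We have not bounded the time needed to reach $\mathcal L$, so we do not claim that the capped version is polynomial. We also do not know whether the exponent $1/3$ can be attained inside $\mathcal L$ with rational data and starting points of $O(\log\kappa)$ bits; our explicit examples give $1/5$.
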